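# Near-optimality of Krylov subspace evaluation of the φ matrix function for nonsymmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Arnoldi approximation to $t\varphi(-tA)g$ for real, possibly nonnormal matrices with numerical range in the sector $|\arg z|\le\pi/4$. At every time $t$ and every Krylov dimension $k$, its error is shown to be within an absolute constant of the smallest error attainable in the Krylov subspace. The norm is the energy norm of $I+\tau A$, where $\tau\in[t/(6k),t]$ is read off from the residual. The error is also equivalent, with absolute constants, to the residual smoothed by one implicit Euler step of length $\tau$. The angle is sharp: in any wider sector, no method using only the data of $k$ Arnoldi steps has a finite optimality factor for all $k$ and $t$. Finally, we bound the error by the GMRES residual of the implicit Euler system. This bound is linear in the sector above and holds with a positive power in every sector of half-angle less than $\pi/2$. Exact arithmetic is assumed.

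**Key words.** phi matrix function, Arnoldi method, residual, near instance optimality, numerical range, exponential time integration

**AMS subject classifications.** 65F60, 65F10, 65L05

## 1. Introduction

Exponential integrators [12] spend most of their work on initial-value problems of the form
$$y'(t)=-Ay(t)+g,\qquad y(0)=0,\tag{1.1}$$
with a large matrix $A\in\mathbb R^{n\times n}$ and $0\ne g\in\mathbb R^n$. The solution is
$$y(t)=t\varphi(-tA)g,\qquad \varphi(z)=(e^z-1)/z .$$
A nonzero initial value $v$ is handled by passing to $y-v$ and $g-Av$. The standard approximation $y_k(t)$ is taken from the Krylov subspace $\mathcal K_k=\operatorname{span}(g,Ag,\dots,A^{k-1}g)$ by the Arnoldi method [16].

Botchev, Knizhnerman and Tyrtyshnikov [5], building on [6, 10, 4], control this method through the residual $r_k=-Ay_k+g-y_k'$. They bound the residual by Faber series, as had been done for the error in [14, 2]. From the similarity of the two upper bounds they conjecture that error and residual behave alike [5, Remark 1]. They also observe that their bounds are far from sharp on realistic problems, since a bound that depends only on the numerical range cannot see the structure of the spectrum. This leaves two questions about an individual pair $A,g$. Does the residual determine the size of the error? Is this error close to the best that $\mathcal K_k$ allows?

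The second property is called near instance optimality [1]. For linear systems it is well understood; see [8] for the nonsymmetric case. For other functions, the results known to us concern Hermitian matrices.

- Druskin, Greenbaum and Knizhnerman [10] treat the exponential. Their factor is $3t^2\|A\|^2$, and they compare with the largest best-approximation error over $[0,t]$ in a smaller subspace.
- Amsel et al. [1] treat rational functions.
- Schweitzer [17] treats Stieltjes functions. Chen and Persson [9] find the optimal factor for this class, which in the 2-norm has the order of the square root of the condition number.

On the first question, Jawecki [13] bounds the error for $\varphi$ functions from above by integrals of the residual. He evaluates these integrals sharply when the Ritz values are real or have imaginary parts that are small on the scale $1/t$.

We answer both questions for a class of nonnormal matrices. Let $A=S+N$ be the splitting into symmetric and skew-symmetric parts, and suppose that $|x^*Nx|\le x^*Sx$ for all $x\in\mathbb C^n$. This says that the numerical range lies in the sector $|\arg z|\le\pi/4$. It puts no restriction on $\|S\|$, $\|N\|$ or the eigenvectors. Set
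$$\tau=\frac{\int_0^t\|r_k(s)\|\,ds}{\|r_k(t)\|},\qquad M=I+\tau S,\qquad d=\tau(I+\tau A)^{-1}r_k(t),\tag{1.2}$$
and $\|x\|_M^2=x^*Mx$. Our main result, Theorem 4.3, states that
$$\tfrac1{90}\|d\|_M\le\min_{p\in\mathcal K_k}\|y(t)-p\|_M\le\|y(t)-y_k(t)\|_M\le15\|d\|_M .$$
The constants are not optimized, but they depend on nothing. In particular, the Arnoldi method exploits every feature of $A$ and $g$ that any element of $\mathcal K_k$ could exploit, up to a fixed factor in this norm. In any wider sector this fails for every method based on the same data.

Hochbruck and Lubich [11] argued, by comparing a priori bounds, that Krylov methods converge faster for the exponential than for the linear system of an implicit time step. For Hermitian matrices, errors for matrix functions are related to errors for linear systems in [7]. We prove a comparison for each individual real sectorial problem, with constants independent of $\|A\|$.

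The proof of the main theorem rests on an energy inequality, obtained by multiplying an equation for the residual by the residual itself. We use the operational notation of [15] and classical facts on positive real and Stieltjes functions. The lower bound tests the error against the next Arnoldi vector; the same orthogonality underlies the Hermitian argument in [9].

The paper is organized as follows. Section 2 fixes the setting. Section 3 studies the residual as a function of time. Section 4 proves the main theorem and gives some consequences. The comparison with GMRES is in Section 5, counterexamples are in Section 6, and Section 7 concludes.

## 2. Krylov subspace approximation and its residual

### 2.1. The residual in the Laplace domain

An unmarked norm is the 2-norm, and $\beta=\|g\|$. After $k\ge1$ Arnoldi steps started with $v_1=g/\beta$ we have
$$AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T,\qquad y_k(t)=\beta V_k\,t\varphi(-tH_k)e_1 .$$
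We assume that $h_{j+1,j}>0$ for $j\le k$, since after a breakdown the approximation is exact. Let $\theta_1,\dots,\theta_k$ be the eigenvalues of $H_k$. They lie in the numerical range $W(A)$, and the nonreal ones come in conjugate pairs.

The residual equals $-\beta h_{k+1,k}\,e_k^Tt\varphi(-tH_k)e_1\,v_{k+1}$. Denote Laplace transforms by hats. Cramer's rule for the Hessenberg matrix $zI+H_k$ gives
$$r_k(t)=\rho(t)w,\quad w=(-1)^kv_{k+1},\qquad \hat\rho(z)=\frac{\Phi(z)}z,\quad \Phi(z)=\frac{\beta h_{2,1}\cdots h_{k+1,k}}{\prod_{j=1}^k(z+\theta_j)}.\tag{2.1}$$
Thus $\rho$ is a real entire function with $\rho(0)=0$, and it is positive for small $t>0$. The error $\epsilon_k=y-y_k$ solves $\epsilon_k'=-A\epsilon_k+r_k$, $\epsilon_k(0)=0$. Hence
$$\epsilon_k(t)=F(A)w,\quad F(\lambda)=\int_0^te^{-(t-s)\lambda}\rho(s)\,ds,\qquad \hat\epsilon_k(z)=\hat\rho(z)(zI+A)^{-1}w.\tag{2.2}$$

### 2.2. Sectorial matrices

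Let $\Sigma_\alpha=\{z:|\arg z|\le\alpha\}\cup\{0\}$, and suppose that $W(A)\subset\Sigma_\alpha$ with $\alpha<\pi/2$. Then $N=S^{1/2}N_0S^{1/2}$ with $N_0$ skew-symmetric and $\|N_0\|\le\tan\alpha$. Therefore
$$|p^*Ax|\le\sec\alpha\,(p^*Sp)^{1/2}(x^*Sx)^{1/2},\qquad p,x\in\mathbb C^n .\tag{2.3}$$
The same holds with $I+\tau A$ and $I+\tau S$ in place of $A$ and $S$. We also use the elementary inequality
$$|z+\lambda|\ge\sin(\psi+\alpha)\,|z|\qquad\text{for }\lambda\in\Sigma_\alpha,\quad |\arg z|\le\psi,\quad \pi/2\le\psi<\pi-\alpha .\tag{2.4}$$
For a real vector $w\ne0$ and $|\arg z|<\pi-\alpha$, put $x=(zI+A)^{-1}w$ and
$$G(z)=w^T(zI+A)^{-1}w=\bar z\|x\|^2+\overline{x^*Ax}.\tag{2.5}$$
This function has no zeros, is positive for $z>0$, and does not change when $A$ is replaced by $A^T$.

## 3. The residual as a function of time

In this section we assume only that all $\theta_j$ lie in $\Sigma_{\pi/4}$.

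### 3.1. An energy inequality

Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(0,t)$. For vector-valued functions they are formed with a fixed real inner product on $\mathbb R^n$, whose norm is written $|\cdot|$.

Call a scalar, vector or matrix function $\Xi$ *admissible* if it is analytic for $\operatorname{Re}z>0$, real for $z>0$, and bounded in each half-plane $\operatorname{Re}z\ge\delta>0$. Let $\Xi(\partial)f$ be the function with Laplace transform $\Xi\hat f$. Its restriction to $(0,t)$ depends only on the restriction of $f$, and products of symbols correspond to products of operators.

Extend $f$ by zero beyond $t$, apply Plancherel's formula on $\operatorname{Re}z=\delta$, and let $\delta\to0$. This gives
$$\|\Xi(\partial)f\|_t\le\sup_{\operatorname{Re}z>0}|\Xi(z)|\,\|f\|_t,\tag{3.1}$$
and also $\langle\Xi(\partial)f,f\rangle_t\ge0$ if $\Xi$ is scalar with $\operatorname{Re}\Xi\ge0$. If a scalar $\Xi$ belongs to the Hardy space $H^2$ of the right half-plane, then $\Xi(\partial)$ is convolution with a square integrable kernel. In that case
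$$\big|[\Xi(\partial)f](t)\big|\le\|\Xi\|_{H^2}\|f\|_t,\qquad \|\Xi\|_{H^2}^2=\frac1{2\pi}\int_{\mathbb R}|\Xi(i\eta)|^2d\eta .\tag{3.2}$$
Finally, put $\Xi^\sharp(z)=z\,\Xi'(z)$.

**Lemma 3.1.** *Let $\Xi$ be scalar or vector valued, with $\Xi$ and $\Xi^\sharp$ admissible. Put $f=\Xi(\partial)\rho$ and $f^\sharp=\Xi^\sharp(\partial)\rho$. Then for every $t>0$*
$$t\,|f(t)|^2\ge\|f-f^\sharp\|_t^2-\|f^\sharp\|_t^2 .\tag{3.3}$$
*Moreover, $\rho(t)>0$ and*
$$\Big\|f-f^\sharp-\frac{f(t)}{\rho(t)}\,\rho\Big\|_t\le\|f^\sharp\|_t .\tag{3.4}$$

*Proof.* Put
$$Z(z)=-\frac{z\Phi'(z)}{\Phi(z)}=\sum_{j=1}^k\frac z{z+\theta_j}.$$
We claim that $\operatorname{Re}Z\ge0$ for $\operatorname{Re}z>0$. This is clear for the terms with real $\theta_j\ge0$. A pair $a\pm ib$ with $0<b\le a$ contributes $2/Y(z)$, where
$$Y(z)=\frac{(z+a)^2+b^2}{z(z+a)}=1+\frac{a+b^2/a}{z}-\frac{b^2/a}{z+a}.$$
Here $\operatorname{Re}Y(z)>1-b^2/a^2\ge0$, which proves the claim.

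Since $z\hat f=\Xi\Phi=O(1/|z|)$ in each half-plane $\operatorname{Re}z\ge\delta$, we have $f'\in L^2(0,t)$ and $f(0)=0$. The transform of $sf'(s)$ is
$$-(\Xi\Phi)'=Z\hat f-\Xi^\sharp\hat\rho .$$
Hence $sf'=Z(\partial)f-f^\sharp$. Multiplying by $2f$ and integrating by parts, we obtain
$$t\,|f(t)|^2=\|f\|_t^2-2\langle f^\sharp,f\rangle_t+2\langle Z(\partial)f,f\rangle_t .\tag{3.5}$$
The last term is nonnegative, so (3.3) follows.

For $\Xi=1$, inequality (3.3) reads
$$t\rho(t)^2\ge\|\rho\|_t^2>0.\tag{3.6}$$
Thus $\rho$ has no positive zeros, and so it is positive. Now fix $t$ and apply (3.3) to $\Xi-f(t)/\rho(t)$. Subtracting a constant does not change $\Xi^\sharp$, and the left-hand side becomes zero. This is (3.4). ∎

Conditions on the poles that make an inverse Laplace transform nonnegative are a classical subject, see [18]. What we need below is the quantitative statement (3.4), which recovers the value $f(t)$ from $L^2$ information.

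### 3.2. The time scale of the residual

Put $R(s)=\int_0^s\rho$. Then $\tau=R(t)/\rho(t)$ in (1.2), and $\tau$ is computable from $H_k$.

Replacing $(A,g,t)$ by $(\tau A,cg,t/\tau)$ with $c>0$ multiplies $y(t)$, $y_k(t)$ and $d$ by a common positive factor and preserves $M$. With a suitable $c$ we may therefore assume that
$$\tau=1,\qquad\rho(t)=R(t)=1.\tag{3.7}$$

**Lemma 3.2.** *We have $t/(6k)\le\tau\le t$. Under the normalization (3.7),*
$$\|\rho\|_t^2\le\tfrac32,\qquad\|R\|_t\le\|\rho\|_t,\qquad\|\rho-R\|_t\le\|\rho\|_t,\tag{3.8}$$
*and $L(z)=(z+\sqrt3)^{-2}$ satisfies $[L(\partial)\rho](t)\ge0.104$.*

*Proof.* Assume (3.7). Inequality (3.4) with $\Xi=1/z$ reads $\|2R-\rho\|_t\le\|R\|_t$. Since $\langle\rho,R\rangle_t=R(t)^2/2=1/2$, this is
$$\|\rho\|_t^2+3\|R\|_t^2\le2.\tag{3.9}$$
Together with $\|\rho\|_t\|R\|_t\ge1/2$, it gives $1/2\le\|\rho\|_t^2\le3/2$ and $\|R\|_t^2\le1/2$. Also $\|\rho-R\|_t^2=\|\rho\|_t^2+\|R\|_t^2-1$. This proves (3.8).

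By (3.6), $1=R(t)\le\sqrt t\,\|\rho\|_t\le t$. By (2.4), $|Z|\le\sqrt2\,k$ in the right half-plane. Hence (3.5) with $\Xi=1$ gives
$$t\le\tfrac32\big(1+2\sqrt2\,k\big)<6k .$$
These are the bounds on $\tau$.

Finally, let $c=\sqrt3$. By (3.9), $\|\rho-cR\|_t^2\le2-\sqrt3$. We use the identity
$$4c\,L(z)=\frac1z-\frac{z-c}{(z+c)^2}\Big(1-\frac cz\Big).$$
The function $(z-c)/(z+c)^2$ has squared $H^2$ norm $1/(2c)$. By (3.2),
$$[L(\partial)\rho](t)\ge\frac1{4\sqrt3}\bigg(1-\sqrt{\frac{2-\sqrt3}{2\sqrt3}}\bigg)>0.104 .\qquad∎$$

## 4. Estimates of the error in terms of the residual

### 4.1. A lower bound for the quadratic form

The main difficulty is a lower bound on $w^TF(A)w$. For nonnormal $A$ it does not follow from the values of $F$ on the spectrum. We first reduce it to a one-parameter family of scalar functions,
$$G_\xi(z)=\frac{z^{1/3}}{z^{4/3}+\xi},\qquad\xi\ge0 .$$

**Lemma 4.1.** *If $A$ and $w\ne0$ are real and $W(A)\subset\Sigma_{\pi/4}$, then $G(z)=\int_{[0,\infty)}G_\xi(z)\,d\mu(\xi)$ for a finite positive measure $\mu$.*

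*Proof.* The function $\Gamma(\zeta)=\zeta^{-1/4}G(\zeta^{3/4})$ is analytic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$. Let $z=\zeta^{3/4}$ have argument $\phi\in[0,3\pi/4)$. By (2.5),
$$-\max(\phi,\pi/4)\le\arg G(z)\le\pi/4 .$$
Hence $\arg\Gamma=\arg G-\phi/3$ is a bounded harmonic function in the upper half-plane. It vanishes on the positive half-axis, and its cluster values on the negative half-axis lie in $[-\pi,0]$. The maximum principle for bounded harmonic functions allows the exceptional boundary points $0$ and $\infty$. It gives $-\pi\le\arg\Gamma\le0$, so $\operatorname{Im}\Gamma\le0$ in the upper half-plane.

A function analytic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and with nonpositive imaginary part in the upper half-plane has the form $a+\int_{[0,\infty)}(\zeta+\xi)^{-1}d\mu(\xi)$ with $a\ge0$ and $\mu\ge0$ [3, Theorem 3.2]. In our case $\zeta\Gamma(\zeta)=zG(z)\to\|w\|^2$ as $\zeta\to+\infty$. Therefore $a=0$ and $\mu$ is finite. ∎

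**Lemma 4.2.** *Let all $\theta_j$ lie in $\Sigma_{\pi/4}$, assume (3.7), and put $f_\xi=G_\xi(\partial)\rho$. Then $f_\xi\ge0$ and*
$$\|f_\xi\|_t\le4\sqrt t\,f_\xi(t),\qquad f_\xi(t)\ge\tfrac1{63}\,G_\xi(1).\tag{4.1}$$

*Proof.* For $\operatorname{Re}z>0$ the point $\zeta=z^{4/3}$ satisfies $|\arg\zeta|<2\pi/3$. Hence $|\zeta+\xi|\ge\frac{\sqrt3}2|\zeta|$ and
$$|G_\xi(z)|\le\frac2{\sqrt3\,|z|}.\tag{4.2}$$
Differentiation gives
$$G_\xi^\sharp=G_\xi\,\frac{\xi-3\zeta}{3(\zeta+\xi)},\qquad \frac{G_\xi^\sharp}{G_\xi-G_\xi^\sharp}=\frac12\,\frac{\xi-3\zeta}{\xi+3\zeta}.$$
In particular, $G_\xi$ and $G_\xi^\sharp$ are admissible. Since
$$6\xi\operatorname{Re}\zeta\ge-3\xi|\zeta|\ge-\tfrac12\big(\xi^2+9|\zeta|^2\big),$$
we have $|\xi-3\zeta|^2\le3|\xi+3\zeta|^2$. Write $f=f_\xi$ and $u=f-f^\sharp$. Then (3.1) yields, for every $s>0$,
$$\|f^\sharp\|_s\le\tfrac{\sqrt3}2\|u\|_s,\qquad\|f\|_s\le\big(1+\tfrac{\sqrt3}2\big)\|u\|_s .\tag{4.3}$$

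By (3.3) and (4.3),
$$sf(s)^2\ge\tfrac14\|u\|_s^2\ge\tfrac1{16}\|f\|_s^2 .$$
Thus, once $f$ has taken a nonzero value, it never vanishes again. So $f$ does not change sign, and $\hat f(1)>0$ shows that $f\ge0$. The first inequality in (4.1) follows as well.

By (3.4) and (4.3),
$$f(t)\,\|\rho\|_t\ge\|u\|_t-\|f^\sharp\|_t\ge\frac{1-\sqrt3/2}{1+\sqrt3/2}\,\|f\|_t\ge0.0717\,\|f\|_t .\tag{4.4}$$

It remains to bound $\|f\|_t$ from below. We have $L(\partial)\rho=(L/G_\xi)(\partial)f$ and $L/G_\xi=zL+\xi z^{-1/3}L$. Both terms belong to $H^2$, with
$$\|zL\|_{H^2}^2=\frac1{4\sqrt3}<0.38^2,\qquad \|z^{-1/3}L\|_{H^2}^2=\frac56\,3^{-11/6}<0.38^2 .$$
Lemma 3.2 and (3.2) give $0.104\le0.38\,(1+\xi)\|f\|_t$. Insert this and $\|\rho\|_t\le1.225$ into (4.4). We obtain $f(t)\ge0.016/(1+\xi)>G_\xi(1)/63$. ∎

### 4.2. Near-optimality

**Theorem 4.3.** *Let $A$ and $g$ be real, $W(A)\subset\Sigma_{\pi/4}$, and $t>0$. Suppose that $k$ Arnoldi steps have been made without breakdown. Then $\tau$, $M$ and $d$ in (1.2) are well defined, $t/(6k)\le\tau\le t$, and*
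$$\tfrac1{90}\|d\|_M\le\min_{p\in\mathcal K_k}\|y(t)-p\|_M\le\|\epsilon_k(t)\|_M\le15\|d\|_M,\tag{4.5}$$
$$\tfrac1{90}\|d\|\le\|\epsilon_k(t)\|\le15\|d\| .\tag{4.6}$$
*In particular, $\|\epsilon_k(t)\|_M\le1350\min_{p\in\mathcal K_k}\|y(t)-p\|_M$.*

*Proof.* The statements about $\tau$ follow from Lemmas 3.1 and 3.2. Assume (3.7), so that $M=I+S$. Keep $\rho$ fixed, but let $w$ be an arbitrary nonzero real vector. Put
$$b=(I+A)^{-1}w,\qquad D=(I+A)F(A),$$
so that $F(A)w=Db$. For $w=(-1)^kv_{k+1}$ we have $b=d$ and $Db=\epsilon_k(t)$.

*Upper bound.* Let $Q(z)=(zI+A)^{-1}A$ for $\operatorname{Re}z>0$. We first show that $\|Q(z)\|_M\le\sqrt2$. Let $q=(zI+A)^{-1}x$ and $p=Q(z)x=Aq$. Then
$$p^*x=z\,\overline{q^*Aq}+\|p\|^2 .$$
The first term on the right lies in $\Sigma_{3\pi/4}$. Hence $|p^*x|\ge\|p\|^2/\sqrt2$, and so $\|p\|\le\sqrt2\|x\|$. Also,
$$p^*Sp\le\operatorname{Re}p^*(zI+A)p=\operatorname{Re}p^*Ax,$$
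and (2.3) gives $p^*Sp\le2x^*Sx$. Adding the two squared estimates proves the claim.

Apply Lemma 3.1 to $\Xi(z)=(zI+A)^{-1}w$ with $|\cdot|=\|\cdot\|_M$. We have
$$\Xi=\frac1z\,b+\Big(1-\frac1z\Big)Q\,b,\qquad\Xi^\sharp=-(I-Q)\,\Xi .$$
By (3.1) and (3.8),
$$\|f\|_t\le(1+\sqrt2)\|\rho\|_t\|b\|_M,\qquad\|f^\sharp\|_t\le(1+\sqrt2)\|f\|_t .\tag{4.7}$$
Since $f(t)=Db$, inequality (3.4) gives $\|Db\|_M\|\rho\|_t\le\|f\|_t+2\|f^\sharp\|_t$. Therefore
$$\|Db\|_M\le(1+\sqrt2)^3\|b\|_M<14.1\,\|b\|_M .\tag{4.8}$$

*Lower bound.* By (2.2), $w^TF(A)w=[G(\partial)\rho](t)$. Insert Lemma 4.1 into the Laplace inversion integral. By (4.2) the resulting double integral converges absolutely. Lemma 4.2 then gives
$$w^TDb=\int f_\xi(t)\,d\mu(\xi)\ge\tfrac1{63}G(1)=\tfrac1{63}\|b\|_M^2 .\tag{4.9}$$
On the other hand, (2.3) for $I+A$ shows that for every $x$
$$|w^Tx|=|x^T(I+A)b|\le\sqrt2\,\|x\|_M\|b\|_M .\tag{4.10}$$
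Since $63\sqrt2<90$, every $x$ with $w^Tx=w^TDb$ satisfies $\|x\|_M\ge\|b\|_M/90$.

Take $w=(-1)^kv_{k+1}$ and $x=y(t)-p$ with $p\in\mathcal K_k$. Then $w^Tx=w^T\epsilon_k(t)$, because $w\perp\mathcal K_k$. This completes the proof of (4.5).

*The 2-norm.* Taking $x=Db$ with arbitrary $w$ shows that $\|D^{-1}\|_M\le90$, while (4.8) gives $\|D\|_M\le15$. The argument applies equally to $A^T$, with the same $\rho$ and the same $M$. Hence both bounds also hold for $D^T$. For any real matrix $X$, the number $\|X\|^2$ is the spectral radius of $X^TX$, so $\|X\|^2\le\|X^T\|_M\|X\|_M$. Taking $X=D$ and $X=D^{-1}$ gives (4.6). ∎

Inequalities (4.6) give a precise form to the conjecture of [5] in this sector. The vector $d$ is the result of one implicit Euler step of length $\tau$ for the error equation, started from zero and driven by $r_k(t)$.

The norm in (4.5) depends on $k$ and $g$ through $\tau$. From $t/(6k)\le\tau\le t$ we also get the optimality factor $1350\sqrt{6k}$ in the fixed norm given by $I+tS$, and the factor $1350\sqrt{1+t\|S\|}$ in the 2-norm. The theorem applies to each cycle of the restarted method of [5], since each cycle solves a problem of the form (1.1).

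**Remark 1.** The higher function $t^\ell\varphi_\ell(-tA)g$, $\ell\ge1$, solves (1.1) with source $t^{\ell-1}g/(\ell-1)!$. This adds $\ell-1$ nodes $\theta_j=0$ to (2.1), and the proofs allow such nodes. Theorem 4.3 therefore holds for all $\varphi_\ell$ with the same constants, except that $6k$ becomes $6(k+\ell-1)$.

### 4.3. Two consequences

Suppose that $S$ is positive semidefinite and $|x^*Nx|\le\nu\|x\|(x^*Sx)^{1/2}$ for all $x\in\mathbb C^n$. This is the usual subordination of convection to diffusion. Then $W(A+\omega I)\subset\Sigma_{\pi/4}$ for $\omega=\nu^2/4$. The next result covers such matrices on time intervals whose length does not depend on $\|A\|$.

**Proposition 4.4.** *Let $A$ and $g$ be real, $W(A+\omega I)\subset\Sigma_{\pi/4}$, and $0\le\omega t\le1/8$. Let $M$ be defined by (1.2) for the matrix $A+\omega I$. Then the Arnoldi error for $A$ satisfies*
$$\|\epsilon_k(t)\|_M\le2700\min_{p\in\mathcal K_k}\|y(t)-p\|_M .$$

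*Proof.* The two matrices have the same Arnoldi vectors. Let $f$ be the error for $A+\omega I$, and use the notation and normalization of the last proof for that matrix. By (2.2), $\hat\epsilon_k(z+\omega)=\frac z{z+\omega}\hat f(z)$. In other words,
$$x:=e^{-\omega t}\epsilon_k(t)=f(t)-\omega\int_0^te^{-\omega(t-s)}f(s)\,ds .$$
By (3.6), (4.7) and (4.8),
$$\|x\|_M\le\big(14.1+(1+\sqrt2)\,\omega t\big)\|b\|_M\le15\|b\|_M .$$
By (4.1), $\omega\int_0^tf_\xi\le4\omega t f_\xi(t)\le f_\xi(t)/2$. Thus (4.9) gives $w^Tx\ge\|b\|_M^2/126$. By (4.10), the $M$-distance from $x$ to $\mathcal K_k$ is at least $\|b\|_M/180$. ∎

The functions $t\varphi(-t\lambda)$ generate a large convex cone. It contains $1/(\lambda+a)$ for $a>0$, $\lambda^{-a}$ for $0<a<1$, and all $\varphi_\ell(-\lambda)$ with $\ell\ge1$. On this cone we obtain, for nonsymmetric matrices, the order of the factor that [9] establishes for Hermitian matrices and Stieltjes functions.

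**Proposition 4.5.** *Let $A$ and $g$ be real, $W(A)\subset\Sigma_{\pi/4}$, and let $S$ be positive definite with condition number $\kappa$. Let $\Psi(\lambda)=\int_0^\infty t\varphi(-t\lambda)\,dm(t)$, where $m\ge0$ and $\int\min(t,1)\,dm<\infty$. Then*
$$\|\Psi(A)g-\beta V_k\Psi(H_k)e_1\|\le1350\sqrt\kappa\,\min_{p\in\mathcal K_k}\|\Psi(A)g-p\| .$$

*Proof.* Fix $t$ and assume (3.7). Since $\|w\|=1$, inequality (4.10) with $x=w$ gives $\|b\|_M\ge(2\lambda_{\max}(M))^{-1/2}$. Combine this with (4.8) and (4.9), and note that $M$ has condition number at most $\kappa$. We obtain
$$\|\epsilon_k(t)\|\le1350\sqrt\kappa\;w^T\epsilon_k(t),$$
and this inequality does not depend on the normalization. Integrate it with respect to $m$. Finally, $w^T\!\int\epsilon_k\,dm=w^T(\Psi(A)g-p)$ for every $p\in\mathcal K_k$. ∎

## 5. Comparison with the implicit Euler method

Let
$$\gamma_k=\min_{p\in\mathcal K_k}\|g-(I+tA)p\|$$
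be the residual norm after $k$ GMRES steps for the linear system of an implicit Euler step of length $t$. The following result turns any GMRES convergence bound, including those based on clustered eigenvalues, into a bound for $\epsilon_k(t)$.

**Proposition 5.1.** *Let $A$ and $g$ be real and $W(A)\subset\Sigma_\alpha$ with $\alpha<\pi/2$.*

*(a) If $\alpha\le\pi/4$, then $\|\epsilon_k(t)\|\le2t\gamma_k$.*

*(b) In general there are $C>0$ and $c\in(0,1)$, depending only on $\alpha$, such that $\|\epsilon_k(t)\|\le Ct\beta\,(\gamma_k/\beta)^c$.*

*Proof.* Rescale so that $t=1$. In this proof $M=I+S$ and $b=(I+A)^{-1}w$, so that $\|b\|_M^2=G(1)$. Fix $\psi\in(\pi/2,\pi-\alpha)$ and put $s_0=\sin(\psi+\alpha)$. The function
$$E(z)=z\,\Phi(z)^2G(z)$$
is analytic and has no zeros in the sector $|\arg z|<\psi$.

Let $x_*=(zI+A^T)^{-1}w$. By (2.2) and $w\perp\mathcal K_k$, for every $p\in\mathcal K_k$ we have
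$$\Phi(z)G(z)=w^T(zI+A)^{-1}g=x_*^T\big(g-(zI+A)p\big).$$
By (2.4) and (2.5), $|G(z)|\ge s_0|z|\,\|x_*\|^2$ in the sector. At $z=1$ we have $G(1)\ge\|x_*\|^2$. Choosing first $p=0$ and then the GMRES iterate, we obtain
$$|E(z)|\le\beta^2/s_0,\qquad E(1)\le\gamma_k^2 .\tag{5.1}$$

(a) For real $a\ge|a'|$ and $\eta$,
$$|(a+i\eta)^2+a'^2|^2=(a^2+a'^2)^2+2\eta^2(a^2-a'^2)+\eta^4\ge(a^2+a'^2)^2 .$$
Applied to each conjugate pair of nodes, this shows that $|\Phi(1+i\eta)|\le\Phi(1)$; for real nodes the corresponding inequality is obvious. Plancherel's formula gives $\int_0^\infty e^{-2s}\rho^2ds\le\Phi(1)^2/2$.

The function $x(s)=e^{-s}\epsilon_k(s)$ solves $x'+(I+A)x=e^{-s}\rho w$. Using (2.3) as in (4.10), we find
$$\tfrac12\big(\|x\|^2\big)'\le-\|x\|_M^2+\sqrt2\,e^{-s}|\rho|\,\|x\|_M\|b\|_M\le\tfrac12e^{-2s}\rho^2\,G(1).$$
Hence $\|\epsilon_k(1)\|^2\le e^2E(1)/2\le4\gamma_k^2$.

(b) Let $\sigma\ge1$ and $x=(\sigma I+A)^{-1}w$. By (2.3),
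$$\|x\|_M^2\le G(\sigma)=x^T(I+A)b\le\sec\alpha\,\|x\|_M\|b\|_M .$$
So $G(\sigma)\le\sec^2\alpha\,G(1)$. Also $0<\Phi(\sigma)\le\Phi(1)$, and therefore $E(\sigma)\le\sigma\gamma_k^2\sec^2\alpha$.

By (5.1), the function $u=\log\big(\beta^2/(s_0|E|)\big)$ is nonnegative and harmonic for $|\arg z|<\psi$. This sector is invariant under dilations. Harnack's inequality therefore provides $c=c(\psi)\in(0,1)$ such that $u(z)\ge c\,u(|z|)$ whenever $|\arg z|\le\pi/2$. On the line $\operatorname{Re}z=1$ we obtain
$$|E(z)|\le(\beta^2/s_0)^{1-c}\big(|z|\,\gamma_k^2\sec^2\alpha\big)^c .$$
By (2.4) and (2.5), $\|(zI+A)^{-1}w\|^2\le|G(z)|/(s_0|z|)$. Laplace inversion in (2.2) now gives
$$\|\epsilon_k(1)\|\le\frac e{2\pi\sqrt{s_0}}\int_{\mathbb R}\frac{|E(1+i\eta)|^{1/2}}{1+\eta^2}\,d\eta\le C\beta^{1-c}\gamma_k^c .\qquad∎$$

## 6. Sharpness of the assumptions

**Proposition 6.1.** *Let $\pi/4<\alpha<\pi/2$. Among real problems with $W(A)\subset\Sigma_\alpha$ the following hold.*

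*(a) There are $k$, $t$, $g$ and two matrices with the same $V_{k+1}$, $H_k$ and $h_{k+1,k}$, whose solutions $y(t)$ are different and both lie in $\mathcal K_k$. Hence no approximation computed from these data has a finite optimality factor, in any norm.*

*(b) It can happen that $r_k(t)=0$ while $\epsilon_k(t)\ne0$.*

*(c) There is no constant $C$ such that $\|\epsilon_k(t)\|\le Ct\gamma_k$ always holds.*

*Proof.* Choose $\alpha'\in(\pi/4,\alpha)$ and put $q(z)=z^2+2z\cos\alpha'+1$. For small real $\eta\ne0$,
$$|q(i\eta)|^2=1+2\eta^2\cos2\alpha'+\eta^4<1 .$$
So there is a point $z_0$ with $\operatorname{Re}z_0>0$ and $|q(z_0)|<1<q(\operatorname{Re}z_0)$.

For large $m$, the function $h$ with $\hat h=1/(zq^m)$ violates the inequality $|\hat h(z_0)|\le\hat h(\operatorname{Re}z_0)$. Hence $h$ takes negative values. It is positive for small positive times, so it changes sign.

Perturb $q^m$ to a real polynomial $\chi(z)=\prod_{j=1}^{2m}(z+\lambda_j)$ with distinct nonreal $\lambda_j$ in the interior of $\Sigma_\alpha$. If the perturbation is small, the function with transform $1/(z\chi)$ still changes sign. Let $t>0$ be one of its zeros.

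Let $A_0$ be a real normal matrix of order $2m$ with eigenvalues $\lambda_j$. Running the Arnoldi process from a cyclic vector, we may take $A_0$ upper Hessenberg with positive subdiagonal. Its numerical range is a compact subset of the interior of $\Sigma_\alpha$. In all three examples $g=e_1$.

(a) Put $k=2m-1$ and $f(\lambda)=t\varphi(-t\lambda)$. As a function of $t$, the divided difference $f[\lambda_1,\dots,\lambda_{2m}]$ has Laplace transform $-1/(z\chi)$. It therefore vanishes at our $t$. Thus the real polynomial $p$ interpolating $f$ at the $\lambda_j$ has degree at most $k-1$.

For small real $\delta\ne0$, Rouché's theorem gives a zero $\lambda_j'$ of $f-p-\delta$ near each $\lambda_j$. These zeros are distinct and can be chosen in conjugate pairs.

The characteristic polynomial of an unreduced Hessenberg matrix depends affinely and bijectively on its last column. Hence a small real change in the last column of $A_0$ gives a matrix $A_1$ with eigenvalues $\lambda_j'$ and $W(A_1)\subset\Sigma_\alpha$. The first $k$ Arnoldi steps are the same for $A_0$ and $A_1$, while
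$$f(A_0)e_1=p(A_0)e_1\in\mathcal K_k,\qquad f(A_1)e_1=p(A_1)e_1+\delta e_1=p(A_0)e_1+\delta e_1\in\mathcal K_k .$$

(b) Put $k=2m$ and
$$A=\begin{bmatrix}A_0&0\\ \delta e_k^T&a\end{bmatrix},\qquad a>0,$$
with $\delta>0$ so small that $W(A)\subset\Sigma_\alpha$. Then $\Phi$ is a multiple of $1/\chi$, so $r_k(t)=0$. Since $Aw=aw$, we have $\epsilon_k(t)=F(a)w$. The entire function $F$ is not identically zero, so we can choose $a$ with $F(a)\ne0$.

(c) Take the same matrix with $a=1$. At any time $s$, the Galerkin residual for $(I+sA)p=g$ has norm $\Phi(1/s)$. Hence $\gamma_k\le\Phi(1/s)\le\Phi(0)$. If $\|\epsilon_k(s)\|\le Cs\gamma_k$ for all $s$, then (2.2) gives
$$\frac{|\Phi(z_0)|}{|z_0|\,|z_0+1|}\le\frac{C\,\Phi(0)}{(\operatorname{Re}z_0)^2}.$$
But $|\Phi(z_0)|/\Phi(0)$ can be made as close as we like to $|q(z_0)|^{-m}$, which is unbounded in $m$. ∎

**Remark 2.** Proposition 5.1(b) has no analogue for $\alpha=\pi/2$. Let $\omega_j=\Omega+\pi j$ for $j=0,\dots,m$, where $\Omega$ is a large multiple of $2\pi$. Let $A$ be real skew-symmetric of order $2m+2$ with eigenvalues $\pm i\omega_j$, and let $g$ have a projection of unit length on each invariant plane. Take $t=1$ and $k=2m$.

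The residual polynomial $\prod_{j=1}^m(\lambda^2+\omega_j^2)/(1+\omega_j^2)$ shows that $\gamma_k=O(\Omega^{-m})$. Suppose that $\|y(1)-p(A)g\|<1/(2\omega_m)$ for a real polynomial $p$ of degree less than $k$. Define $P$ by $P(\omega^2)=1+\omega\operatorname{Im}p(i\omega)$. Then $\deg P\le m$, $P(0)=1$, and $|P(\omega_j^2)-(-1)^j|<1/2$ for all $j$.

Thus $P$ has $m$ zeros in $[\omega_0^2,\omega_m^2]$, which forces $P(\omega_0^2)=O(\Omega^{-m})$. For large $\Omega$ this is a contradiction. Hence $\|\epsilon_k(1)\|\ge1/(2\omega_m)$, and the bound with exponent $c$ fails when $m>1/c$.

**Remark 3.** Theorem 4.3 is a property of the $\varphi$ formulation. For the usual Arnoldi approximation of the exponential, near-optimality fails in every sector of positive angle. Indeed, for
$$A=\begin{bmatrix}a&\pi\\-\pi&a\end{bmatrix}$$
with $a>0$ arbitrarily large, we have $e^{-A}e_1=-e^{-a}e_1\in\mathcal K_1(A,e_1)$, whereas the Arnoldi approximation is $+e^{-a}e_1$. If instead $e^{-tA}v$ is computed as $v-t\varphi(-tA)Av$, the theorem applies and gives near-optimality in the affine space $v+\mathcal K_k(A,Av)$.

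## 7. Conclusions

For real matrices with numerical range in $\Sigma_{\pi/4}$, three quantities agree up to absolute constants in the energy norm of $I+\tau A$: the Arnoldi error for the $\varphi$ function, the error of the best Krylov approximation, and the smoothed residual $d$. This holds at each time and each step, whatever the stiffness or nonnormality. In wider sectors, near-optimality at a given time is impossible for any method based on the Arnoldi data. For half-angles below $\pi/2$, however, the error is still bounded by a power of the GMRES residual of the implicit Euler system.

Our constants are certainly pessimistic, and their best values remain open, as does the best exponent in Proposition 5.1(b). Rounding errors have not been considered.
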